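# Matching Bounds on the Interior Suboptimality of Asynchronous Linear Tube-based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous system level tube-MPC (SLTMPC) lets a fast primary process control the plant with tubes supplied by a slow secondary process. Existing results establish recursive feasibility and stability, but do not bound the loss relative to solving SLTMPC at every step. This paper bounds that loss for linear systems with $n$ states, polytopic constraints and bounded additive disturbances. We send the secondary process a multiplier in place of the measured state. If initially feasible, the resulting scheme is recursively feasible. With $M$ memory entries and at most $\tau$ steps per tube computation, its normalized optimality gap, weighted by the distance to the boundary of the SLTMPC feasible set, is $O(s^{-2/n})$ at all but $\tau(s-1)$ time steps. This holds for every $s\le M$ and every disturbance sequence, with an absolute constant. For $n\ge2$ and any fixed horizon $N\ge2$, an example shows that no scheme fusing previously computed tubes has a better worst-case order.

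*Keywords:* Predictive control, Robust control (linear case), Asynchronous computation, Suboptimality

## 1. Introduction

Tube-based model predictive control (MPC) plans a nominal trajectory under constraints that are tightened to leave room for disturbances. Classical methods fix the tightening offline (Chisci et al., 2001; Mayne et al., 2005). System level tube-MPC (SLTMPC) optimizes it together with the trajectory (Sieber et al., 2022), which is less conservative and much more expensive. Sieber et al. (2023) therefore distribute the work over two processes. A *secondary process* computes tubes at a low rate, and a *primary process* optimizes the nominal trajectory over convex combinations of the tubes in memory.

The main result of Sieber et al. (2023, Proposition 2) is that the primary process stays feasible while the memory is updated. Sieber et al. (2025) extend this to model uncertainty, introduce a fallback memory entry and prove input-to-state stability (ISS). These guarantees would also hold if the secondary process never delivered a tube. They leave open whether the asynchronous controller approaches SLTMPC, and how much memory and time this takes.

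*Contributions:* We answer these questions in the setting of Sieber et al. (2023), that is, for linear dynamics, additive disturbances, polytopic constraints and a feasible initial state.

1. We give a secondary process and a memory update that preserve recursive feasibility, and ISS if the state weight is positive definite. With memory size $M$ and computation time at most $\tau$, the weighted optimality gap is $O(s^{-2/n})$ at all but $\tau(s-1)$ steps, for every $s\le M$ (Theorem 4). The weight is the distance of the state to the boundary of the SLTMPC feasible set. No smoothness or constraint qualification is needed.
2. For independent, uniformly distributed disturbances and a positive definite state weight, the long-run expected closed-loop cost is within $O(M^{-1/n})$ of that of SLTMPC (Corollary 5).
3. For $n\ge2$ and a fixed horizon $N\ge2$, the order in item 1 is optimal in the worst case among all schemes that fuse previously computed tubes (Theorem 6). In the same example, computing the tubes from the state sampled every $\tau\ge2$ steps can leave a constant gap forever, whatever the memory size (Corollary 7).

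*Related Work:* SLTMPC rests on the system level parameterization (Anderson et al., 2019). Tube fusion is due to Kögel and Findeisen (2020a,b), and we take the fallback entry from Sieber et al. (2025).

Schwenkel et al. (2020) interpolate stored MPC solutions by a convex hull. For a relaxed barrier formulation, they prove asymptotic optimality at recurrent states. Stored solutions are also used by Castellano et al. (2025) and by Khandelwal et al. (2026), who asynchronously refine the cache entries with the worst certificates.

Generating candidates from multipliers goes back to Dantzig and Wolfe (1960). Refining inner and outer approximations is the principle of sandwich and related adaptive algorithms (Rote, 1992; Kamenev, 1992; Lammel and Küfer, 2023), and Jones and Morari (2010) use such approximations offline for explicit MPC. The exponent $2/n$, and the device of adding a normal vector to a boundary point, come from the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). That theory already gives an offline table of the same order in $M$. Our upper bound shows that the order is also reached from closed-loop requests, with delays and overwritten entries. Our lower bound does not follow from that theory, because the primary process reoptimizes the trajectory and so one tube serves many states.

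Section 2 fixes the setting. Section 3 presents the scheme and its guarantees, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\|x\|_Q^2=x^\top Qx$, and $(x,y)$ for stacked vectors. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The support function of a compact set $\mathcal A$ is $h_{\mathcal A}(\nu)=\max_{a\in\mathcal A}\nu^\top a$. For a matrix $H$, the vector $h_{\mathcal A}(H)$ collects its values at the rows of $H$. Vector inequalities are componentwise. Closed-loop quantities are written as $x(k)$ and predicted ones as $z_i$.

### 2.2 Tube-based Model Predictive Control

The plant is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,\tag{1}$$

with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The set $\mathcal W$ is compact and convex. The constraint sets $\mathcal X=\{x\mid H_xx\le h_x\}$ and $\mathcal U=\{u\mid H_uu\le h_u\}$ are compact polytopes. All three sets have the origin in their interior.

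A state $x$ and inputs $\mathbf v=(v_0,\dots,v_{N-1})$ define the nominal trajectory $z_0=x$, $z_{i+1}=Az_i+Bv_i$. Its cost is

$$J(x,\mathbf v)=\|z_N\|_P^2+\sum_{i=0}^{N-1}\ell(z_i,v_i),\qquad \ell(z,v)=\|z\|_Q^2+\|v\|_R^2,$$

where $Q\succeq0$ and $P,R\succ0$.

**Assumption 1.** A gain $K_f$ and a compact polytope $\mathcal X_f=\{x\mid H_fx\le h_f\}$ containing the origin are given. With $A_f=A+BK_f$, they satisfy $A_f\mathcal X_f\oplus\mathcal W\subseteq\mathcal X_f\subseteq\mathcal X$, $K_f\mathcal X_f\subseteq\mathcal U$, and $A_f^\top PA_f-P\preceq-Q-K_f^\top RK_f$.

## 3. System Level Tube-MPC with Price-Driven Asynchronous Computation

We first write SLTMPC in terms of tightened right-hand sides. We then define the two processes and prove the guarantees.

### 3.1 System Level Tube-MPC (SLTMPC)

A *tube* $\theta$ consists of a scaling $\alpha\ge0$ and system responses with $\Phi_x^1=I$ and $\Phi_x^{i+1}=A\Phi_x^i+B\Phi_u^i$ for $i=1,\dots,N$. Let $\mathcal F_i^x=\bigoplus_{l=1}^i\Phi_x^l\mathcal W$ and $\mathcal F_i^u=\bigoplus_{l=1}^i\Phi_u^l\mathcal W$, where empty sums are $\{0\}$. As in Sieber et al. (2023), a tube must satisfy

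$$\alpha A_f\mathcal X_f\oplus\Phi_x^{N+1}\mathcal W\subseteq\alpha\mathcal X_f,\qquad \alpha\mathcal X_f\oplus\mathcal F_N^x\subseteq\mathcal X,\qquad \alpha K_f\mathcal X_f\oplus\mathcal F_N^u\subseteq\mathcal U.\tag{2}$$

Writing (2) with support functions shows that the set $\Theta$ of tubes is closed and convex. It is bounded because $\mathcal W$ and $\mathcal X_f$ contain a ball around the origin.

A tube imposes the constraints

$$H_xz_i\le h_x-h_{\mathcal F_i^x}(H_x),\quad H_uv_i\le h_u-h_{\mathcal F_i^u}(H_u)\quad(0\le i<N),\qquad H_fz_N\le\alpha h_f.\tag{3}$$

We abbreviate them as $Ex+G\mathbf v\le\beta(\theta)$ with fixed matrices $E$ and $G$. The map $\beta$ is continuous and componentwise concave, and $\beta\ge0$ by (2).

The elements of the compact set $\mathcal B=\operatorname{conv}\beta(\Theta)$ are called *tightenings*. A *plan* is a triple $(x,\mathbf v,b)$ with $b\in\mathcal B$ and $Ex+G\mathbf v\le b$. The plans form a compact convex set. The SLTMPC problem is

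$$V(x)=\min_{\mathbf v,b}\{J(x,\mathbf v)\mid(x,\mathbf v,b)\text{ is a plan}\}.\tag{4}$$

By concavity, every $b\in\mathcal B$ satisfies $b\le\beta(\theta)$ for some tube $\theta$. Hence (4) is the usual joint optimization over trajectory and tube. We denote its feasible set by $\mathcal X_N$ and the first element of its unique optimal input sequence by $\kappa(x)$.

Throughout Section 3, we scale the state and the cost so that

$$\mathcal X\subseteq\mathbb B,\qquad J\le1\ \text{ on all plans}.\tag{5}$$

The next lemma is the standard shifting argument. We prove it because combining right-hand sides admits more plans than the Minkowski combinations of Sieber et al. (2023).

**Lemma 1.** *Under Assumption 1 there is a constant $L$ with the following property. For every plan $(x,\mathbf v,b)$ and every $w\in\mathcal W$, the state $x^+=Ax+Bv_0+w$ has a plan $(x^+,\hat{\mathbf v},b)$ with*

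$$J(x^+,\hat{\mathbf v})^{1/2}\le\big(J(x,\mathbf v)-\ell(x,v_0)\big)^{1/2}+L\|w\|.$$

**Proof.** Write $b=\sum_j\lambda_j\beta(\theta_j)$ as a convex combination. Then $z_N=\sum_j\lambda_j\alpha_jy$ for some $y\in\mathcal X_f$. Set $v_N=K_fz_N$ and $z_{N+1}=A_fz_N$. By (2), the $\lambda$-weighted state and input constraints in (3) also hold for $i=N$. Define

$$\hat z_i=z_{i+1}+\sum_j\lambda_j\Phi_{x,j}^{i+1}w\quad(0\le i\le N),\qquad \hat v_i=v_{i+1}+\sum_j\lambda_j\Phi_{u,j}^{i+1}w\quad(0\le i<N).$$

These sequences obey the nominal dynamics, and $\hat z_0=x^+$. For each tube,

$$H_x\Phi_x^{i+1}w\le h_{\mathcal F_{i+1}^x}(H_x)-h_{\mathcal F_i^x}(H_x).$$

Hence the constraint on $z_{i+1}$ implies the constraint on $\hat z_i$ for $i<N$. The same argument applies to the inputs. The first inclusion in (2) gives

$$\hat z_N=\sum_j\lambda_j\big(\alpha_jA_fy+\Phi_{x,j}^{N+1}w\big)\in\Big(\sum_j\lambda_j\alpha_j\Big)\mathcal X_f.$$

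Finally, the square root of the cost is a seminorm of the trajectory. The shifted part costs at most $J(x,\mathbf v)-\ell(x,v_0)$ by Assumption 1. The part that is linear in $w$ has seminorm at most $L\|w\|$ since $\Theta$ is compact. ∎

### 3.2 Secondary Process: Tube Optimization for a Price

A *price* is a unit vector $\nu=(\gamma,-\sigma)\in\mathbb R^{n+1}$ with $\sigma\ge0$. Given a price, the secondary process solves

$$\max_{x,\mathbf v,b}\ \gamma^\top x-\sigma J(x,\mathbf v)\quad\text{s.t.}\quad(x,\mathbf v,b)\text{ is a plan}.\tag{6}$$

This is problem (4) with a free initial state and an added linear cost. It is convex, and it suffices to optimize over $b=\beta(\theta)$.

A solution $(x_j,\mathbf v_j,b_j)$ for the price $\nu_j$ is stored as the entry $\mathtt M_j=(b_j,p_j,\nu_j,c_j)$. Here $p_j=(x_j,J_j)$ with $J_j=J(x_j,\mathbf v_j)$, and $c_j$ is a score defined below. In terms of the compact convex set

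$$\mathcal K=\{(x,t)\mid x\in\mathcal X_N,\ V(x)\le t\le1\},$$

optimality in (6) gives

$$p_j\in\mathcal K,\qquad \nu_j^\top p_j=h_{\mathcal K}(\nu_j).\tag{7}$$

### 3.3 Primary Process: Nominal Trajectory Optimization

The primary process holds at most $M$ entries and a fallback, which is its previous tightening $b(k-1)$. At time $k$ it first solves a linear program over the stored entries:

$$\hat J=\min_{\boldsymbol\lambda\ge0}\sum_j\lambda_jJ_j\quad\text{s.t.}\quad\sum_j\lambda_jx_j=x(k),\quad\sum_j\lambda_j=1.\tag{8}$$

- If (8) is feasible, its dual solution gives $g$ with $J_j\ge\hat J+g^\top(x_j-x(k))$ for all $j$. We set $\hat b=\sum_j\lambda_j^*b_j$ and $\nu(k)=(g,-1)/\|(g,-1)\|$.
- If (8) is infeasible, there is $g\ne0$ with $g^\top(x_j-x(k))\le0$ for all $j$. We set $\hat b=b(k-1)$ and $\nu(k)=(g,0)/\|g\|$. This case includes the empty memory.

The process then solves

$$J(k)=\min_{\mathbf v,\ \mu\in[0,1]}J(x(k),\mathbf v)\quad\text{s.t.}\quad Ex(k)+G\mathbf v\le(1-\mu)\,b(k-1)+\mu\,\hat b.\tag{9}$$

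It applies $u(k)=v_0^*$ and stores the optimal right-hand side as $b(k)$. For every $M$, problem (9) is a tube-MPC problem with one additional scalar variable.

Let $p(k)=(x(k),J(k))$, which lies in $\mathcal K$. If (8) is feasible, then $\mu=1$ and $\mathbf v=\sum_j\lambda_j^*\mathbf v_j$ are feasible in (9), so $J(k)\le\hat J$ by convexity. In both cases it follows that

$$\nu(k)^\top\big(p_j-p(k)\big)\le0\quad\text{for every stored entry }j.\tag{10}$$

Lastly, the process evaluates the *certificate*

$$c(k)=\min\Big\{J(k),\ \min_j\nu_j^\top\big(p_j-p(k)\big)\Big\}\in[0,1].\tag{11}$$

The processes communicate at times $0=k_0<k_1<\cdots$ with $k_{i+1}-k_i\le\tau$. These times may be irregular, and the scheme does not need to know $\tau$. We call $I_i=\{k_i,\dots,k_{i+1}-1\}$ the $i$-th *window*. The memory is initially empty, and one instance of (6) is solved in each window after the first.

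**Algorithm 1** (memory update at time $k_{i+1}$, before (8) is solved)

1. If $i\ge1$, store the finished entry $\mathtt M_{i-1}$. If the memory is full, overwrite an entry of smallest score.
2. Choose a time $t_i\in I_i$ at which $c(\cdot)$ is largest over $I_i$.
3. Issue request $i$: start (6) with the price $\nu_i=\nu(t_i)$, and give the resulting entry $\mathtt M_i$ the score $c_i=c(t_i)$.

Thus the entries delivered by the start of window $I_i$ are those with index $j\le i-2$.

### 3.4 Theoretical Guarantees

We use the same initialization as Sieber et al. (2023).

**Assumption 2.** A tightening $b(-1)\in\mathcal B$ is known for which $x(0)$ has a plan.

Define the *optimality gap* and the *margin* by

$$\Delta(k)=J(k)-V(x(k))\in[0,1],\qquad\rho(k)=\operatorname{dist}(x(k),\partial\mathcal X_N)\in[0,1].$$

The certificate bounds their product without (4) being solved.

**Lemma 2.** *Whenever (9) is feasible, $\rho(k)\Delta(k)\le2c(k)$.*

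**Proof.** We drop the argument $k$. If $c=J$, then $\Delta\le c$. Otherwise, let $\nu_j=(\gamma,-\sigma)$ attain the minimum in (11). By (7),

$$\gamma^\top(x'-x)+\sigma\big(J-V(x')\big)\le c\quad\text{for all }x'\in\mathcal X_N.$$

Taking $x'=x$ gives $\sigma\Delta\le c$. Next, take $x'$ to maximize $\gamma^\top x'$ over $x+\rho\mathbb B\subseteq\mathcal X_N$. Since $V(x')\le1$ and $J\ge\Delta$, this gives $\rho\|\gamma\|\le c+\sigma(1-\Delta)$. Using $\sigma+\|\gamma\|\ge1$, we obtain

$$\rho\Delta\le\rho\,\sigma\Delta+\Delta\,\rho\|\gamma\|\le\rho c+\Delta c+(1-\Delta)c\le2c.\qquad∎$$

The following packing estimate adapts the argument of Dudley (1974) and Bronshtein and Ivanov (1975) to approximate normals.

**Lemma 3.** *Let $0<\delta\le1/3$. Consider pairs $(y_i,\nu_i)$ with $y_i\in\mathcal K$, $\|\nu_i\|=1$ and $h_{\mathcal K}(\nu_i)-\nu_i^\top y_i\le\delta$. If $(\nu_i-\nu_j)^\top(y_i-y_j)>\delta$ for all $i\ne j$, then there are at most $3(n+1)(9/\delta)^{n/2}$ pairs.*

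**Proof.** Let $r=\sqrt\delta$. The inequality $\|y+\nu\|^2\ge4y^\top\nu$, applied to differences, shows that the balls of radius $r$ around the points $y_i+\nu_i$ are disjoint. Each center has distance between $1-\delta$ and $1$ from $\mathcal K$. The balls therefore lie in the shell where the distance from $\mathcal K$ is between $1-\delta-r>0$ and $1+r$. This shell has width at most $3r$.

By (5), $\mathcal K$ lies in a ball of radius $\sqrt5/2$. Each level set of the distance in the shell thus bounds a convex body inside a ball of radius $3$. Surface area is monotone for nested convex bodies, so each level set has area at most $(n+1)3^n\omega$, where $\omega$ is the volume of the unit ball of $\mathbb R^{n+1}$. The shell has volume at most $3r(n+1)3^n\omega$. Dividing by $\omega r^{n+1}$ proves the claim. ∎

We can now state the main result. Let $C_n=28\,(12(n+1))^{2/n}$. This sequence is bounded, with $C_n\le1008$ for $n\ge2$.

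**Theorem 4.** *Let Assumptions 1 and 2 and the scaling (5) hold. For every disturbance sequence in $\mathcal W$, system (1) controlled by (8), (9) and Algorithm 1 has the following properties.*

*(i) Problem (9) is feasible, $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k\ge0$. Moreover, $\rho(k+1)\ge\operatorname{dist}(w(k),\partial\mathcal W)$.*

*(ii) If $Q\succ0$, there are $C>0$ and $\vartheta\in(0,1)$, independent of $M$ and $\tau$, such that*

$$\|x(k)\|\le C\big(\vartheta^k\|x(0)\|+\max_{t<k}\|w(t)\|\big).$$

*(iii) For every integer $s$ with $1\le s\le M$, all but at most $\tau(s-1)$ times $k\ge0$ satisfy*

$$\rho(k)\,\|u(k)-\kappa(x(k))\|_R^2\ \le\ \rho(k)\Delta(k)\ \le\ 2C_n\,s^{-2/n}.\tag{12}$$

**Proof.** (i) The choice $\mu=0$ is feasible at time $0$ by Assumption 2, and at all later times by Lemma 1. The constraints (3) for $i=0$ give $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$. Lemma 1 also gives $Ax(k)+Bu(k)+\mathcal W\subseteq\mathcal X_N$, which implies the bound on the margin.

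(ii) By Hoffman (1952), there is a constant $C_G$, depending only on $G$, such that every nonempty set $\{\mathbf v\mid G\mathbf v\le f\}$ contains a point of norm at most $C_G\|\max(-f,0)\|$. We apply this with $f=b(k)-Ex(k)$. Since $b(k)\ge0$, there is a feasible $\mathbf v$ with $\|\mathbf v\|\le C_G\|Ex(k)\|$. Hence

$$\lambda_{\min}(Q)\|x(k)\|^2\le J(k)\le C'\|x(k)\|^2,$$

where $C'>\lambda_{\min}(Q)$ does not depend on the tightening. With $\vartheta^2=1-\lambda_{\min}(Q)/C'$, Lemma 1 yields

$$J(k+1)^{1/2}\le\vartheta J(k)^{1/2}+L\|w(k)\|.\tag{13}$$

Iterating (13) proves (ii).

(iii) The input sequences feasible in (4) form a convex set, and the Hessian of $J(x,\cdot)$ dominates $2\operatorname{diag}(R,\dots,R)$. This gives the first inequality in (12).

Let $\varepsilon=C_ns^{-2/n}$. By Lemma 2, it remains to show that $c(k)>\varepsilon$ at no more than $\tau(s-1)$ times. Since $c(k)\le1$, we may assume $\varepsilon<1$. Put $\delta=\varepsilon/3$ and $q_i=p(t_i)$. Call request $i$ and its entry *critical* if $c_i>\varepsilon$.

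*Step 1: counting requests.* Let $\mathcal I$ be a set of critical requests such that $\mathtt M_j$ is in memory at time $t_i$ whenever $i,j\in\mathcal I$ and $j\le i-2$. We show that $|\mathcal I|<s$. For such $i$ and $j$, (10) and (11) give

$$\nu_i^\top(p_j-q_i)\le0,\qquad\nu_j^\top(p_j-q_i)>\varepsilon.\tag{14}$$

Let $e_i=\nu_i^\top(p_i-q_i)=h_{\mathcal K}(\nu_i)-\nu_i^\top q_i$. Split $\mathcal I$ into four classes according to the parity of $i$ and to whether $e_i>\delta$. Then (14) applies to any $j<i$ in the same class.

In a class with $e_i>\delta$, (14) and (7) imply

$$\nu_i^\top(p_i-p_j)\ge e_i>\delta,\qquad\nu_j^\top(p_j-p_i)\ge0.$$

Adding these shows that the pairs $(p_i,\nu_i)$ satisfy the hypotheses of Lemma 3.

In a class with $e_i\le\delta$, the inclusion $q_j\in\mathcal K$ and (14) imply

$$\nu_i^\top(q_i-q_j)\ge-e_i\ge-\delta,\qquad\nu_j^\top(q_j-q_i)>\varepsilon-e_j\ge2\delta.$$

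Here the pairs $(q_i,\nu_i)$ satisfy the hypotheses of Lemma 3. Altogether,

$$|\mathcal I|\le12(n+1)(27/\varepsilon)^{n/2}=(27/28)^{n/2}s<s.$$

*Step 2: critical entries are never overwritten.* Suppose otherwise, and consider the first time this happens. The overwritten entry has the smallest score, so all $M$ stored entries are critical. No critical entry was removed earlier, so Step 1 applies to their requests. This gives $M<s$, a contradiction.

Step 1 therefore applies to the set of all critical requests, which has at most $s-1$ elements. Every window containing a time with $c(k)>\varepsilon$ issues a critical request, and every window has at most $\tau$ steps. ∎

Part (iii) holds for all $s$ at once. Taking $s=\min\{M,\lceil l/\tau\rceil\}$ bounds the $l$-th largest weighted gap. Hence, for every $T$,

$$\sum_{k=1}^T\rho(k)\Delta(k)\le2C_n\,S(T,M,\tau),\qquad S(T,M,\tau)=\sum_{l=1}^T\min\{M,\lceil l/\tau\rceil\}^{-2/n}.\tag{15}$$

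If the memory is unlimited and the disturbances stay in a compact subset of the interior of $\mathcal W$, then (i) and (iii) give $u(k)-\kappa(x(k))\to0$.

*Remark 1.* Parts (i) and (ii) hold for any update rule that stores tightenings from $\mathcal B$. The whole proof is unchanged if (9) optimizes over all convex combinations of $b(k-1)$ and the stored $b_j$, with the price still taken from (8).

For random disturbances, the weight can be averaged out. This allows a comparison of the actual closed-loop costs.

**Corollary 5.** *In addition to the hypotheses of Theorem 4, let $Q\succ0$, and let each $w(k)$ be uniform on $\mathcal W$ and independent of the history up to and including $u(k)$. Then the closed loop under $\kappa$ has a long-run expected average cost $\bar\ell$ that is the same for all initial states in $\mathcal X_N$. For all integers $T\ge1$ and $1\le s\le M$, the asynchronous scheme satisfies*

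$$\Big|\frac1T\sum_{k=0}^{T-1}\mathbb E\,\ell(x(k),u(k))-\bar\ell\,\Big|\le C\Big(s^{-1/n}+\frac{\tau s}{T}\Big),$$

*where $C$ depends on the problem data but not on $s$, $M$, $\tau$ or $T$.*

**Proof.** Choose $r>0$ with $r\mathbb B\subseteq\mathcal W$. Let $\Pi$ be the transition kernel on $\mathcal X_N$ under $\kappa$, and let $\ell_\kappa(x)=\ell(x,\kappa(x))$.

The proof of (13) also applies to $V$ along this closed loop, and $\ell_\kappa\le V\le1$. Hence there is an integer $t$ such that $t$ sufficiently small disturbances lead from any initial state to $\|Ax(t)+B\kappa(x(t))\|\le r/2$. So $\Pi^{t+1}(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $(r/2)\mathbb B$.

Under such a uniform minorization, $\Pi^k(x,\cdot)$ converges to a unique invariant law, geometrically in total variation and uniformly in $x$ (Meyn and Tweedie, 2009, Section 16.2). Let $\bar\ell$ be the mean of $\ell_\kappa$ under this law. Then $\psi=\sum_{k\ge0}(\Pi^k\ell_\kappa-\bar\ell)$ is bounded and satisfies $\ell_\kappa+\Pi\psi-\psi=\bar\ell$.

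For $0\le a\le r$, we have $(1-a/r)\mathcal W\oplus a\mathbb B\subseteq\mathcal W$. Comparing volumes gives $\mathbb P(\operatorname{dist}(w,\partial\mathcal W)<a)\le na/r$, so $\operatorname{dist}(w,\partial\mathcal W)^{-1/2}$ has finite mean. It also shows that the uniform laws on two translates of $\mathcal W$ with offset of norm $a$ differ by at most $na/r$ in total variation. Since $\psi$ is bounded and $\ell$ is Lipschitz on $\mathcal X\times\mathcal U$,

$$\big|\mathbb E\big[\ell(x(k),u(k))+\psi(x(k+1))-\psi(x(k))\big]-\bar\ell\big|\le C'\,\mathbb E\|u(k)-\kappa(x(k))\|.\tag{16}$$

By Theorem 4(i) and (iii), every realization satisfies

$$\sum_{k=0}^{T-1}\|u(k)-\kappa(x(k))\|\le\tau s\operatorname{diam}\mathcal U+C''s^{-1/n}\sum_{k=0}^{T-2}\operatorname{dist}(w(k),\partial\mathcal W)^{-1/2}.$$

We take expectations and sum (16) over $k$. The terms in $\psi$ telescope, and the claim follows. ∎

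## 4. A Worst-Case Example

We now show that no other secondary process or update rule improves the order in Theorem 4(iii).

**Definition 1.** A *fusing scheme of size $s(k)$* applies at each time $k$ the first input of some plan $(x(k),\mathbf v,b)$. For $k\ge1$, the tightening $b$ is a convex combination of at most $s(k)$ tightenings that are fixed before $w(k-1)$ is revealed. Its gap is $\Delta(k)=J(x(k),\mathbf v)-V(x(k))$.

The definition places no limit on computing power, and it includes the scheme of Sieber et al. (2023). Suppose a scheme has $M$ entries and a fallback, starts from one tightening, and has received at most $k/\tau$ new ones by time $k$. If it otherwise only forms convex combinations of tightenings, then

$$s(k)\le1+\min\{M,k/\tau\}.\tag{17}$$

**Theorem 6.** *There is an absolute constant $c_*>0$ with the following property. For all $n\ge2$ and $N\ge2$, there is an instance with $m=n+1$, $Q\succ0$ and a Euclidean ball $\mathcal W$ that satisfies Assumptions 1 and 2 and (5). In this instance, against any fusing scheme that remains feasible, disturbances in $\frac12\mathcal W$ can be chosen, depending on the scheme's tightenings, such that*

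$$\rho(k)\ge\frac25\quad\text{and}\quad\Delta(k)\ge\frac{c_*}{N}\,s(k)^{-2/n}\qquad\text{for all }k\ge1.$$

**Proof.** We build an instance in which the relevant part of a tube is a vector $a\in\mathbb R^n$. Each small $a$ is best for some reachable state, and other choices incur a quadratic loss there. The scaling (5) is applied at the end.

*Step 1: the instance.* Fix a unit vector $e$. Choose a finite set $\Omega$ of unit vectors in $e^\perp$ whose convex hull contains $\frac12\mathbb B\cap e^\perp$, and put

$$\mathcal D_0=\Big\{\tfrac12e+\tfrac{\sqrt3}2\omega\ \Big|\ \omega\in\Omega\Big\},\qquad\mathcal D=\mathcal D_0\cup\{-e\}.$$

These are unit vectors, and $\mathcal D_0$ spans $\mathbb R^n$. They have three further properties.

- (D1) $d^\top d'\ge-\frac12$ for all $d,d'\in\mathcal D$.
- (D2) $\max_{d\in\mathcal D}d^\top z\ge\frac14\|z\|$ for all $z$.
- (D3) If $d^\top z\ge0$ for all $d\in\mathcal D_0$, then $e^\top z\ge\frac12\|z\|$.

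Property (D1) is immediate. For the others, let $\|z\|=1$ and $t=e^\top z$. The maximum in (D2) is at least $\max\{-t,\ \frac t2+\frac{\sqrt3}4\sqrt{1-t^2}\}$. The second term is concave and exceeds $\frac14$ at $t=-\frac14$ and at $t=1$, which proves (D2). The hypothesis of (D3) gives $\frac t2\ge\frac{\sqrt3}4\sqrt{1-t^2}$, and hence $t\ge\frac12$.

Let $\mathcal P$ be a polytope with $\frac65\mathbb B\subseteq\mathcal P\subseteq\frac54\mathbb B$. Set $\eta=1/200$ and

$$\varphi_d(\xi)=\eta\big(80\,e^\top\xi+d^\top(\xi-e/20)-2\big),\qquad K(a)=\begin{bmatrix}I\\ \eta(80e+a)^\top\end{bmatrix}.$$

The input is $u=(\xi,\zeta)\in\mathbb R^n\times\mathbb R$. The data are $A=-I$, $B=[\,I\ \ 0\,]$, $Q=I$, $R=I$, $\mathcal W=\mathbb B$, $K_f=K(0)$, $P=I+K_f^\top K_f$, $x(0)=0$, and

$$\mathcal X=\mathcal X_f=\{x\in\mathcal P\mid d^\top x\ge-1\ \ \forall d\in\mathcal D_0\},$$

$$\mathcal U=\{(\xi,\zeta)\mid\xi\in2\mathcal P,\ |\zeta|\le1,\ \varphi_d(\xi)\le\zeta\ \ \forall d\in\mathcal D\}.$$

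We have $A_f=0$ and $\mathcal W\subseteq\mathcal X$. For $x\in\mathcal X$, we have $d^\top(x-e/20)<2$ and $|80\eta\,e^\top x|\le\frac12$, so $K_f\mathcal X\subseteq\mathcal U$. Thus Assumption 1 holds.

*Step 2: the tubes.* For $d\in\mathcal D_0$, the second inclusion in (2) requires

$$\alpha h_{\mathcal X}(-d)+1+\sum_{i=2}^N\|(\Phi_x^i)^\top d\|\le1.$$

Hence every tube has $\alpha=0$ and $\Phi_x^2=\dots=\Phi_x^N=0$. In particular, $\Phi_u^1=K(a)$ for some $a\in\mathbb R^n$, which we call the *parameter* of the tube. Every plan has $z_N=0$ and $z_i\in\mathcal X\ominus\mathcal W$ for $i\ge1$, so

$$\|z_i\|\le\tfrac14,\qquad d^\top z_i\ge0\quad(d\in\mathcal D_0,\ 1\le i\le N).\tag{18}$$

The tightened constraints on $v_1=(\xi_1,\zeta_1)$ include

$$\zeta_1\ge\varphi_d(\xi_1)+\eta\|d-a\|\qquad(d\in\mathcal D).\tag{19}$$

The third inclusion in (2) implies $K(a)\mathcal W\subseteq\mathcal U$, and hence $\|d-a\|\le3$ for all $d\in\mathcal D$.

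Conversely, let $\|a\|\le r_0:=1/400$. Then $K(a)\mathcal W\subseteq\mathcal U$. Choosing $\alpha=0$, $\Phi_u^1=K(a)$ and $\Phi_u^i=0$ for $i\ge2$ therefore gives a tube $\theta(a)$. Assumption 2 holds with $b(-1)=\beta(\theta(0))$.

*Step 3: a state for each parameter.* Fix $a\in r_0\mathbb B$. Consider maximizing $\sum_d\pi_d\|d-a\|$ over probability vectors $\pi$ on $\mathcal D$ with $\sum_d\pi_dd=a$. This linear program is feasible by (D2). Let $\pi$ be optimal. Duality gives $\tilde y\in\mathbb R^n$ and $t\in\mathbb R$ with

$$d^\top\tilde y+\|d-a\|\le t\quad(d\in\mathcal D),\qquad\text{with equality if }\pi_d>0.\tag{20}$$

Using (D2) for the lower bound and averaging the equalities for the upper bound, we get

$$\tfrac14\|\tilde y\|+1-r_0\le t\le r_0\|\tilde y\|+1+r_0.$$

Thus $\|\tilde y\|\le1/45$ and $|t-1|\le2r_0$. Let $\bar\pi$ be the probability vector proportional to $(\pi_d\|d-a\|)_d$, and define

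$$y=\tfrac1{20}e+\tilde y,\qquad\bar\zeta=\eta(80e^\top y-2+t),\qquad g=\eta\Big(80e+\sum_d\bar\pi_dd\Big),\qquad x_a=-3y-\bar\zeta g.$$

Then $\|y\|\le3/40$, $\eta\le\bar\zeta\le5\eta$, $\|g\|\le81\eta$ and $\|x_a\|\le1/4$.

From $x_a$, apply $v_0=(x_a+y,0)$, $v_1=(y,\bar\zeta)$ and $v_i=0$ for $i\ge2$. This gives $z_1=y$ and $z_i=0$ for $i\ge2$. The sequence is feasible for $\theta(a)$:

- The vector $\xi_0=-2y-\bar\zeta g$ has $\|\xi_0\|\le\frac14$ and $e^\top\xi_0\le0$, so $\varphi_d(\xi_0)\le0$.
- We have $\|y\|\le\frac15$ and $d^\top y\ge\frac1{40}-\frac1{45}>0$ for $d\in\mathcal D_0$, so $y\in\mathcal X\ominus\mathcal W$.
- The input $v_1$ satisfies (19) by (20). Also, $y+\mathbb B\subseteq2\mathcal P$ and $\bar\zeta+81\eta\le1$.
- The constraints at later stages hold because $\beta\ge0$.

Consequently,

$$V(x_a)\le J_a:=\|x_a\|^2+\|x_a+y\|^2+2\|y\|^2+\bar\zeta^2.\tag{21}$$

*Step 4: quadratic growth.* We claim that the parameter $a'$ of any tube satisfies

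$$\sum_d\bar\pi_d\big(\|d-a'\|-\|d-a\|\big)\ge\tfrac1{24}\|a-a'\|^2.\tag{22}$$

Let $\omega_d=(d-a)/\|d-a\|$. By the choice of $\bar\pi$, we have $\sum_d\bar\pi_d\omega_d=0$. Draw $d$ and $d'$ independently from $\bar\pi$ and put $Y=\omega_d^\top\omega_{d'}$, so that $\mathbb EY=0$. Since $\|\omega_d-d\|\le2r_0$, property (D1) gives $-\frac9{16}\le Y\le1$. Expanding $\mathbb E(1-Y)(Y+\frac9{16})\ge0$ yields $\mathbb EY^2\le\frac9{16}$.

The number $\mathbb EY^2$ is the squared Frobenius norm of $\sum_d\bar\pi_d\omega_d\omega_d^\top$. The largest eigenvalue of this matrix is therefore at most $\frac34$. Since $\|d-a'\|\le3$ and $d-a$ is parallel to $\omega_d$,

$$\|d-a'\|-\omega_d^\top(d-a')\ge\frac{\|d-a'\|^2-(\omega_d^\top(d-a'))^2}{6}=\frac{\|a-a'\|^2-(\omega_d^\top(a-a'))^2}{6}.$$

We average with $\bar\pi$ and use $\sum_d\bar\pi_d\,\omega_d^\top(d-a')=\sum_d\bar\pi_d\|d-a\|$. This proves (22).

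*Step 5: the loss of a fused tightening.* Consider any plan $(x_a,\mathbf v,\sum_j\lambda_jb_j)$ with convex weights $\lambda_j$ and $b_j\in\mathcal B$. For each $b_j$, choose a tube $\theta_j$ with $b_j\le\beta(\theta_j)$, and let $a_j$ be its parameter. The choice depends only on $b_j$. By (19),

$$\zeta_1\ge\varphi_d(\xi_1)+\eta\sum_j\lambda_j\|d-a_j\|\qquad(d\in\mathcal D).$$

Averaging with $\bar\pi$ and using the equalities in (20) together with (22) gives

$$\zeta_1-\bar\zeta\ge g^\top(\xi_1-y)+\tfrac{\eta}{24}D^2,\qquad D:=\min_j\|a-a_j\|.$$

The cost of the plan is at least $\|x_a\|^2+\|x_a+z_1\|^2+\|z_1\|^2+\|\xi_1\|^2+\zeta_1^2$. We bound this convex function by its tangent at $(z_1,\xi_1,\zeta_1)=(y,y,\bar\zeta)$. Using $x_a+2y=-(y+\bar\zeta g)$ and $z_2=\xi_1-z_1$, we obtain

$$\begin{aligned}J(x_a,\mathbf v)-J_a&\ge2(x_a+2y)^\top(z_1-y)+2y^\top(\xi_1-y)+2\bar\zeta(\zeta_1-\bar\zeta)\\&\ge2(y+\bar\zeta g)^\top z_2+\tfrac{\eta^2}{12}D^2.\end{aligned}$$

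By (18) and (D3), $(y+\bar\zeta g)^\top z_2\ge(\frac1{40}-\frac1{45}-5\eta^2)\|z_2\|\ge0$. With (21), it follows that

$$J(x_a,\mathbf v)-V(x_a)\ge\tfrac{\eta^2}{12}\min_j\|a-a_j\|^2.\tag{23}$$

*Step 6: the disturbances.* The parameters $a_j$ available at time $k$ are fixed before $w(k-1)$ is chosen, and there are at most $s(k)$ of them. Comparing volumes gives $a\in r_0\mathbb B$ with $\min_j\|a-a_j\|\ge r_0\,s(k)^{-1/n}$.

Set $w(k-1)=x_a-z_1$, where $z_1$ belongs to the plan used at time $k-1$. Then $x(k)=x_a$, and $\|w(k-1)\|\le\frac12$ by (18). Lemma 1 gives $z_1+\mathbb B\subseteq\mathcal X_N$, so the margin is at least $\frac12$. By (23), the gap is at least $\eta^2r_0^2\,s(k)^{-2/n}/12$.

Finally, (18) bounds the first stage cost of any plan by $5$ and each later one by $2$, so $J\le4N$. Scaling the state by $\frac45$ and the cost by $\frac1{4N}$ establishes (5). The theorem follows with $c_*=\eta^2r_0^2/48$. ∎

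For schemes satisfying (17), summing the bound of Theorem 6 gives

$$\sum_{k=1}^T\rho(k)\Delta(k)\ge\frac{c_*}{5N}\,S(T,M,\tau).$$

For fixed $N\ge2$, this matches (15) up to a factor independent of $n\ge2$, $M$, $\tau$ and $T$. In particular, to guarantee that the weighted gap is eventually at most a small $\varepsilon$ in the worst case, a memory of size $(\Theta(1/\varepsilon))^{n/2}$ is necessary and sufficient. The necessity holds even if every tube computation takes only one time step.

The example also shows why we changed the input of the secondary process.

**Corollary 7.** *In the instance of Theorem 6, let $\tau\ge2$ and start from the tube $\theta(0)$. Suppose new tubes are a fixed function of the state measured at multiples of $\tau$, and all other entries are convex combinations of existing ones. Then, for any memory size, there are disturbances in $\frac12\mathcal W$ for which a fusing scheme that remains feasible has $\rho(k)\ge\frac25$ and $\Delta(k)\ge c_*/N$ whenever $k$ is not a multiple of $\tau$.*

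**Proof.** At positive multiples $k$ of $\tau$, choose $w(k-1)=-z_1$, so that $x(k)=0$. The secondary process then always returns the same tube, and all parameters $a_j$ can be taken on one line through the origin. At all other times, steer to $x_a$ as in Step 6, with $a$ orthogonal to this line and $\|a\|=r_0$. The claim follows from (23) and the final scaling. ∎

*Remark 2.* If $\mathcal W$ is a polytope, then so is $\mathcal B$, and a memory holding all its vertices is exact under full fusion. A single instance that works for all $M$ therefore needs a non-polytopic $\mathcal W$.

## 5. Conclusions

This paper strengthened the recursive feasibility guarantee of asynchronous SLTMPC to a quantitative comparison with the fully online controller, for linear systems with additive disturbances. The optimality gap, weighted by the distance to the boundary of the feasible set, accumulates at most at the order $S(T,M,\tau)$. For $n\ge2$ and a fixed horizon $N\ge2$, no fusing scheme with the same memory and update rate has a better worst-case order.

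The upper bound gives no information at states on the boundary of the feasible set, and we do not claim that the exponent in Corollary 5 is optimal. The constants are large, so for small memories only the online certificate (11) can be informative. Model uncertainty is not treated here.
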